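\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}^+}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\nx}{^{\langle 1\rangle}}

\begin{document}

\title{On the finiteness and length of accessibility tests for tame analytic discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accessibility index of a discrete-time system is the number of steps needed to decide forward accessibility at all states. It is known to be finite for generically accessible systems that are rational, or analytic on a compact semianalytic set. We show that it is finite for every analytic system that is definable, together with its state and input sets, in an o-minimal structure. Moreover, it is bounded over the analytic members of any definable family. Compactness, submersivity and generic accessibility are not required. If disconnected state sets are allowed, there is a converse: all analytic systems definable in an expansion of the real field have finite index if and only if its open core is o-minimal. We then consider systems with connected state and input sets, whose transition map and state set are written with at most $s$ arithmetic operations, integer powers, exponentials, logarithms and arctangents. In fixed dimension $n$ and for large $s$, their largest index is a tower of $\lceil n/2\rceil$ exponentials with top entry between $\Omega(s)$ and $O(s^8)$. In particular, sparse polynomial systems have an explicit bound that does not depend on the degree.
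\end{abstract}

\section{Introduction}

A discrete-time system is forward accessible from a state if the states attainable from it fill a set with nonempty interior. For analytic systems this is expressed by infinitely many rank conditions, one for each length of the input sequence \cite{JS}. At a generic state the first $n$ conditions are enough, where $n$ is the state dimension \cite{AKM}. Exceptional states may need many more.

Sarafrazi, Pawluszewicz, Bartosiewicz and Kotta \cite{SPBK} called the number of steps that suffices at all states the accessibility index $r^*$. They proved that it is finite for generically accessible and submersive systems of two kinds: rational systems, and analytic systems on compact semianalytic sets. Their proof rests on the Noetherian property of a ring of functions. It gives no a priori bound for $r^*$, and it does not cover transcendental systems on unbounded state sets. The next example suggests that one should count zeros instead.

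\begin{example}\label{ex:intro}
Let $x\nx=x+1+u\,g(x)$ with $x,u\in\R$, where $x\nx$ is the next state. The input has no effect as long as $x,x+1,\ldots$ are zeros of $g$, and the system becomes accessible as soon as one of them is not. For the analytic function $g(x)=\sin(\pi x)/x$, the state $-j$ needs $j+1$ steps, so $r^*=\infty$. If $g\neq0$ is a linear combination of $q$ monomials, or of $q$ real exponentials, then Descartes' rule allows at most $2q-1$ real zeros. Hence $r^*\le 2q$, whatever the exponents are.
\end{example}

This paper extends that observation to all dimensions. We prove that the index is finite for analytic systems definable in an o-minimal structure, uniformly in definable families (Theorem \ref{th:uniform}). The family need not depend analytically, or even continuously, on its parameters. Allowing disconnected state sets, we also determine exactly which expansions of the real field have the finite index property (Theorem \ref{th:converse}).

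We then make the result quantitative. Write $\exp_0(t)=t$ and $\exp_{j+1}(t)=2^{\exp_j(t)}$. Let $R_n(s)$ be the largest index of an $n$-dimensional elementary system of size at most $s$. These systems, introduced in Definition \ref{def:elem}, have connected state and input sets and are written with the operations listed in the abstract. Theorems \ref{th:upper} and \ref{th:lower} give
\begin{equation}\label{eq:main}
\exp_{\lceil n/2\rceil}(s/a_n)\le R_n(s)\le \exp_{\lceil n/2\rceil}(a_ns^8)\qquad(s\ge a_n),
\end{equation}
where $a_n$ depends only on $n$.

Finite tests based on Hilbert's basis theorem go back to Sontag's thesis \cite{Sontag}. They are used in \cite{SKB} for continuous-time accessibility and in \cite{BS} for identities between dynamical sequences. Descending chain conditions for zero sets in algebras of analytic functions were studied by Tougeron \cite{Tougeron}; see \cite[Theorem 2.5]{Elkhadiri} for an o-minimal version. For a single system, finiteness of the index follows quickly from such a condition. Uniformity in arbitrary definable families needs a different argument. Ours combines the mod $2$ cycle property of real analytic sets \cite{BH,Sullivan} with a recursion in the manner of Seidenberg \cite{Seidenberg}.

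The closest quantitative result is due to Novikov and Yakovenko \cite{NY}. For polynomial maps without inputs that preserve dimensions, they bound the time that an orbit can spend in a variety before leaving it. Their bound is a tower in the degree. A tower also occurs in the difference Nullstellensatz of \cite{OPS}. For polynomial maps switched by a finite alphabet, the corresponding decision problem is Ackermann-complete \cite{BDSW,CDMP}. Our descent on dimension by the pigeonhole principle is related to the arguments of \cite{OPS,BGT}, and the construction of strata by differentiation follows Gabrielov and Vorobjov \cite{GV95}. We know of no published bound on the accessibility index that is independent of the degree or that covers transcendental systems.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:crit} reduces accessibility to chains of zero sets. Section \ref{sec:main} contains the main results. It treats first definable systems, then elementary systems, and finally the lower bound.

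\section{Preliminaries}\label{sec:prelim}

An \emph{analytic system} is an equation
\begin{equation}\label{eq:system}
x\nx=\Phi(x,u),
\end{equation}
where $X\subseteq\R^n$ and $U\subseteq\R^m$ are nonempty open sets and $\Phi:X\times U\to X$ is analytic. The sets $X$ and $U$ are assumed connected only when we say so. Let $\Phi^k(x,\bu)$ be the state reached from $x$ under the input sequence $\bu\in U^k$, with $\Phi^0$ the identity. Put $\A_k(x)=\Phi^k(x,U^k)$.

\begin{definition}
The system is \emph{accessible from} $x$ if $\bigcup_k\A_k(x)$ has nonempty interior. Let $r(x)$ be the least $k$ such that $\A_k(x)$ has nonempty interior, with $r(x)=\infty$ if there is none. The \emph{accessibility index} is
\[
r^*=\sup\{r(x):x\in X,\ r(x)<\infty\},
\]
where $\sup\emptyset=0$. We write $S_k=\{x:r(x)>k\}$ and $S_\infty=\bigcap_kS_k$.
\end{definition}

Thus $r^*\le k$ if and only if $S_k=S_\infty$. Put $A=\partial\Phi/\partial x$, $B=\partial\Phi/\partial u$ and $M_k=\partial\Phi^k/\partial\bu$. Along a trajectory $x_0,x_1,\ldots$ the chain rule gives
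\begin{equation}\label{eq:M}
M_{k+1}=[\,A(x_k,u_k)M_k\mid B(x_k,u_k)\,].
\end{equation}

An \emph{expansion of the real field} $\mathcal R$ specifies a class of subsets of the spaces $\R^\nu$, called \emph{definable}. This class contains the semialgebraic sets and is closed under Boolean operations, products and projections. The expansion is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals \cite{vdD}. An example is $\R_{\rm an,exp}$, which is generated by $\exp$ and by the restrictions of analytic functions to compact boxes \cite{vdDM}. The \emph{open core} of $\mathcal R$ is the expansion generated by the open sets definable in $\mathcal R$.

A \emph{definable family} is the family of fibers of a definable set under a coordinate projection. We identify a system with the graph of $\Phi$. So a definable system has definable $X$ and $U$, and these sets may vary within a family.

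\section{Accessibility Criteria}\label{sec:crit}

We start from the usual rank criterion \cite{JS}. If $M_k(x,\bu)$ has rank $n$ for some $\bu$, then $\A_k(x)$ has nonempty interior. Otherwise $\A_k(x)$ has measure zero by Sard's theorem. Consequently the system is accessible from $x$ if and only if $r(x)<\infty$.

The next lemma is essentially contained in \cite{SPBK}. We prove it under the hypotheses used here.

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(i)] If $S_k=S_{k+1}$ and this set has empty interior, then $r^*\le k$.
\item[(ii)] If $X$ and $U$ are connected and the system is accessible from some state, then some $n\times n$ minor of $M_n$ is not identically zero. In particular, $S_n$ has empty interior.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\A_j(\Phi(x,u))\subseteq\A_{j+1}(x)$, we have $\Phi(S_{k+1}\times U)\subseteq S_k$. Hence $S_k$ is an invariant set with empty interior, and so $S_k\subseteq S_\infty$.

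(ii) Let $\rho_j$ be the maximal rank of $M_j$ on $X\times U^j$, with $\rho_0=0$. This rank is attained almost everywhere. Some $\rho_j$ equals $n$, so by \eqref{eq:M} the map $\Phi$ is a submersion somewhere, and hence almost everywhere. Therefore null sets have null preimages under the shift
\[
(x,u_0,\ldots,u_j)\mapsto(\Phi(x,u_0),u_1,\ldots,u_j).
\]
The last $j$ blocks of $M_{j+1}$ form the matrix $M_j$ at the shifted point, so they have rank $\rho_j$ almost everywhere. Thus $\rho_j\le\rho_{j+1}$. Equality holds exactly when, almost everywhere, the columns of the first block lie in the span of the other blocks. By \eqref{eq:M}, this property passes from $M_{j+1}$ to $M_{j+2}$. So $\rho_j$ increases strictly until it becomes constant, and $\rho_n=n$.
\end{proof}

To obtain a stopping rule with no further hypotheses, we add the controllability Gramian to the state. Consider on $X\times\R^{n\times n}$ the system
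\begin{equation}\label{eq:gram}
x\nx=\Phi(x,u),\qquad W\nx=AWA^T+BB^T.
\end{equation}
Let $Z_k$ be the set of initial states $(x,W)$ such that, for every input sequence, $\det W=0$ at all times $0,\ldots,k$.

\begin{lemma}\label{lem:gram}
If $Z_k=Z_{k+1}$, then $r^*\le k$.
\end{lemma}

\begin{proof}
A state lies in $Z_{j+1}$ if and only if it lies in $Z_0$ and all its successors lie in $Z_j$. Hence $Z_k=Z_{k+1}$ implies $Z_j=Z_k$ for all $j\ge k$. If $W=0$ initially, then \eqref{eq:M} shows that $W=M_jM_j^T$ at time $j$. Therefore $S_j=\{x:(x,0)\in Z_j\}$, and $S_k=S_\infty$.
\end{proof}

\section{Finiteness and size of the accessibility index}\label{sec:main}

\subsection{Definable case}

We recall the facts that will be used. Say that a set $Z$ \emph{has at most $b$ pieces} if there are at most $b$ relatively open subsets of $Z$, each a connected topological manifold, whose union is dense in $Z$. The first two facts concern an o-minimal expansion.

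\begin{enumerate}
\item[(F1)] The members of a definable family have a bounded number of pieces. Indeed, they fall into finitely many homeomorphism types, and each is homeomorphic to a union of open simplices of a finite complex \cite[Chapters 8 and 9]{vdD}. The maximal simplices of this union serve as pieces.
\item[(F2)] A definable nowhere dense subset of a nonempty definable set has smaller dimension \cite[Chapter 4]{vdD}. We put $\dim\emptyset=-1$.
\item[(F3)] The common zero set of any family of analytic functions on an open set is a closed analytic set, that is, it is locally given by finitely many equations. This holds because the ring of functions analytic near a compact box is Noetherian \cite{Frisch}.
\item[(F4)] A closed real analytic set has a locally finite triangulation in which a given closed analytic subset is a subcomplex \cite{Loj}. In a triangulated real analytic set, the link of every point has even Euler characteristic \cite{Sullivan}.
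\end{enumerate}

Pieces are only topological manifolds. Nevertheless they obey an identity theorem.

\begin{lemma}\label{lem:identity}
Let $Y\subseteq Z$ be closed analytic subsets of an open set $\Omega\subseteq\R^\nu$. Let $C$ be relatively open in $Z$ and a connected topological manifold. Then either $C\subseteq Y$, or $Y\cap C$ is nowhere dense in $C$.
\end{lemma}

\begin{proof}
After removing the closed set $Z\setminus C$ from $\Omega$, we may assume that $Z=C$. Let $e=\dim C$; the case $e=0$ is trivial. Triangulate $C$ with $Y$ as a subcomplex. If $Y$ is somewhere dense, it contains an $e$-simplex.

Suppose that an $(e-1)$-simplex of $Y$ is a face of exactly $t$ of the $e$-simplices of $Y$. The link in $Y$ of one of its interior points is the $(e-1)$-fold suspension of $t$ points. Suspension preserves the parity of the Euler characteristic, so $t$ is even by (F4). In the manifold $C$, each $(e-1)$-simplex is a face of exactly two $e$-simplices. Hence, if $Y$ contains one of the two, it contains both. The connected manifold $C$ is the union of its closed $e$-simplices, and any two of them are joined by a chain of such neighbors. Thus $Y=C$.
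\end{proof}

\begin{lemma}\label{lem:chain}
For every $\nu$ and every nondecreasing function $b:\mathbb N\to\mathbb N$ there is a number $H$ with the following property. Let $Z_0\supsetneq\cdots\supsetneq Z_l$ be closed analytic subsets of an open set in $\R^\nu$, definable in an o-minimal expansion. If each $Z_k$ has at most $b(k)$ pieces, then $l<H$.
\end{lemma}

\begin{proof}
Put $H_{-1}(k)=k+1$. For $e\ge0$, let $H_e(k)$ be the result of applying $H_{e-1}$ to $k$ successively $b(k)+1$ times. These functions are nondecreasing and satisfy $H_e(k)>k$. We prove by induction on $e$ that, for $k\le k'\le l$,
\begin{equation}\label{eq:claim}
\dim(Z_k\setminus Z_{k'})\le e\quad\Longrightarrow\quad k'<H_e(k).
\end{equation}
Then $H=H_\nu(0)$ is as required.

If $Z_k\setminus Z_{k'}$ is empty, then $k'=k$ and \eqref{eq:claim} holds. This covers $e=-1$. Otherwise, fix at most $b(k)$ pieces of $Z_k$. The collection of these pieces that lie in $Z_j$ decreases with $j$. So $\{k,\ldots,k'\}$ splits into at most $b(k)+1$ intervals on each of which the collection is constant.

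Let $\{i,\ldots,j\}$ be one of the intervals. By Lemma \ref{lem:identity}, each piece either lies in $Z_i$, and then also in $Z_j$, or meets $Z_i$ in a nowhere dense set. Hence $Z_i\setminus Z_j$ is nowhere dense in $Z_k$. It is therefore nowhere dense in the relatively open set $Z_k\setminus Z_{k'}$, which contains it. By (F2) its dimension is at most $e-1$, and the induction hypothesis gives $j+1\le H_{e-1}(i)$. Applying this to the intervals in order yields $k'+1\le H_e(k)$.
\end{proof}

\begin{theorem}\label{th:uniform}
Let $\mathcal R$ be an o-minimal expansion of the real field.
\begin{enumerate}
\item[(i)] Every definable analytic system has a finite accessibility index.
\item[(ii)] For every definable family there is an integer that bounds the indices of all analytic systems in the family.
\item[(iii)] If a definable analytic system has connected $X$ and $U$ and is accessible from some state, then $\max(n,r^*)$ is the first $k\ge n$ with $S_k=S_{k+1}$.
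\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii). For fixed $k$, the set $Z_k$ is obtained from the graph of $\Phi$ by one first-order formula. Hence the sets $Z_k$ of the analytic systems in the family are members of one definable family. By (F1) they have at most $b(k)$ pieces, where $b$ is independent of the system and may be taken nondecreasing. By (F3) they are closed analytic subsets of $X\times\R^{n\times n}$. Lemma \ref{lem:chain}, with $\nu=n+n^2$, gives $H$ such that each system has $Z_k=Z_{k+1}$ for some $k<H$. Then $r^*<H$ by Lemma \ref{lem:gram}.

Part (i) is the case of a family with one member. Part (iii) follows from (i) and Lemma \ref{lem:generic}.
\end{proof}

\begin{remark}
The two classes of \cite{SPBK} are recovered as follows. A rational system with semialgebraic $X$ and $U$ is definable. For arbitrary open $X$ and $U$, write \eqref{eq:gram} in homogeneous state coordinates. It becomes a polynomial system on a Euclidean space, and inputs from $U$ and from $\R^m$ give the same sets $Z_k$. The proof applies to these sets.

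Now let $X$ be compact and semianalytic, let $U$ be connected, and let $\Phi$ be analytic near $X\times U$. Replacing $U$ by a relatively compact ball does not change $r(x)$. The restriction of $\Phi$ to a small compact semialgebraic neighborhood of $X\times\overline U$ is then definable in $\R_{\rm an,exp}$. Given $l$, the sets $Z_0,\ldots,Z_l$ can be formed over the $\varepsilon$-neighborhood of $X$ when $\varepsilon$ is small. They decrease strictly if their parts over $X$ do. Treating $\varepsilon$ as a parameter makes $b(k)$ independent of it, so Lemma \ref{lem:chain} bounds $l$.
\end{remark}

\begin{example}
Analyticity cannot be weakened to smoothness. In Example \ref{ex:intro}, take $g(x)=e^{-1/x}$ for $x>0$ and $g(x)=0$ otherwise. The system is smooth and definable in $\R_{\rm an,exp}$, but $r(x)$ is finite and unbounded.
\end{example}

The tameness hypothesis is also necessary, in the following sense. Recall that $X$ may be disconnected.

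\begin{theorem}\label{th:converse}
Let $\mathcal R$ be any expansion of the real field. All analytic systems definable in $\mathcal R$ have finite accessibility index if and only if the open core of $\mathcal R$ is o-minimal.
\end{theorem}

\begin{proof}
The graph of $\Phi$ is closed in the open set $X\times U\times\R^n$, so it is a difference of two definable open sets. Hence a definable analytic system is definable in the open core, and Theorem \ref{th:uniform} gives sufficiency.

Miller and Speissegger \cite{MS} proved that the open core is o-minimal if every definable open subset of $\R$ has finitely many components. So if it is not o-minimal, some definable open subset of $\R$ has infinitely many components. After a semialgebraic homeomorphism, this subset lies in $(0,1)$. The reciprocals of the lengths of its components form a definable set $\{a_1<a_2<\cdots\}$ with $a_j\to\infty$.

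Put $I_j=(a_j,a_{j+1})$, $X=\bigcup_jI_j$ and $U=I_1$. For $x\in I_1$ let $\Phi(x,u)=u$. For $x\in I_j$ with $j\ge2$, let $\Phi(x,u)$ be the image of $x$ under the increasing affine bijection $I_j\to I_{j-1}$. This system is definable, analytic and everywhere submersive. Since $r(x)=j$ on $I_j$, its index is infinite.
\end{proof}

\subsection{Elementary case}

A \emph{program} on an open set is a finite list of functions, called \emph{nodes}, that begins with the coordinates. Each later node is a real constant, or is obtained from earlier nodes $t,t'$ as one of
\[
t+t',\quad tt',\quad 1/t,\quad e^t,\quad \log t,\quad \arctan t,\quad t^d\ \ (d\ge2\text{ an integer}).
\]
Each operation must be defined on the whole open set. A \emph{power node} $t^d$ counts as one node, however large $d$ is. The \emph{length} is the number of nodes.

\begin{definition}\label{def:elem}
The system \eqref{eq:system} is \emph{elementary of size at most $s$} if:
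\begin{enumerate}
\item[(a)] $X$ and $U$ are connected;
\item[(b)] the components of $\Phi$ are nodes of a program on $X\times U$ of length at most $s$;
\item[(c)] $X$ is $\R^n$ or is given by inequalities $q_i>0$, where the $q_i$ are nodes of a program on $\R^n$ of length at most $s$.
\end{enumerate}
\end{definition}

From now on, the constants in $O(\cdot)$ depend only on $n$. We use two published estimates.

\begin{enumerate}
\item[(K)] Consider equations on $\R^\nu$ that are polynomial of degree at most $\beta$ in the functions $z_i$, $e^{z_i}$, $\arctan z_i$. Their solution set has at most $2^{O(\nu^2)}\beta^{O(\nu)}$ connected components. This is Khovanskii's theorem \cite{Khov}, \cite[Corollary 3.3]{GV04}, for the Pfaffian chain formed by $e^{z_i}$, $(1+z_i^2)^{-1}$ and $\arctan z_i$.
\item[(G)] Let $g$ be a polynomial and $\xi$ a polynomial vector field on $\R^\nu$, both of degree at most $\beta$, where $\beta\ge\nu$. Suppose that $\xi(z)\ne0$ and that $g$ has a zero of finite order at $z$ along the trajectory of $\xi$. Then this order is at most $\nu(2\nu\beta)^{2\nu}$ \cite[Theorem 3]{Gab}.
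\end{enumerate}

\begin{theorem}\label{th:upper}
Every $n$-dimensional elementary system of size at most $s$ satisfies
\[
r^*\le\exp_{\lceil n/2\rceil}(a_ns^8),
\]
where $a_n$ depends only on $n$.
\end{theorem}

The proof shows that a trajectory which delays accessibility must return regularly to submanifolds of smaller and smaller dimension. We first describe these submanifolds.

Let $y=(y_1,\ldots,y_\ell)$ be a program on $X$. It embeds $X$ in $\R^\ell$. At the cost of a constant factor in the length, we always assume that $\log t$ is preceded by the node $1/t$, and $\arctan t$ by the node $1/(1+t\cdot t)$. For a set $J$ of power nodes, let $X_J$ be the set of points at which the vanishing power nodes are exactly those in $J$. Let $\Pi_J$ be the product of the arguments of the other power nodes, with one factor for each node.

For a node that is not a power node, the derivatives with respect to its arguments are polynomials of degree at most two in that node and the earlier ones. On $X_J$, the derivative of a power node $y_i=t^d$ is $0$ if the node is in $J$, and is $d\cdot y_i/t$ otherwise. Each node is differentiated at most once in each term of the chain rule. Hence there are polynomial vector fields $D_1,\ldots,D_n$ on $\R^\ell$ of degree at most $3\ell$, determined by the program and $J$, such that
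\begin{equation}\label{eq:D}
D_k(y(x))=\Pi_J(x)\,\frac{\partial y}{\partial x_k}(x)\qquad(x\in X_J).
\end{equation}

A \emph{stratum of codimension $c$} consists of a program on $X$, a set $J$ of its power nodes, and a tuple $f=(f_1,\ldots,f_c)$ of polynomials in the nodes. We also regard $f$ as a function on $X$. The stratum defines the analytic manifold
\[
V=\{x\in X: f(x)=0,\ \operatorname{rank}df(x)=c,\ \Pi_J(x)\ne0\}.
\]
Its \emph{leaves} are the connected components of $V$ that lie in $X_J$. It has \emph{weight at most $w$} if the program has length at most $w$ and the $f_i$ have degree at most $2^w$. We always take $w\ge s$.

\begin{lemma}\label{lem:count}
A stratum of weight at most $w$ has at most $2^{O(w^2)}$ leaves.
\end{lemma}

\begin{proof}
Each leaf is a connected component of $V\cap X_J$. We write this set as a projection of a solution set as in (K).

Introduce one unknown for each node of the stratum and of the program that defines $X$. Impose the equations of the nodes, writing $y_i=1/t$ as $ty_i=1$ and $y_i=\log t$ as $e^{y_i}=t$. A power node $y_i=t^d$ is described, with new unknowns $\epsilon,v,v'$, by
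\[
\epsilon^3=\epsilon,\qquad t=\epsilon e^v,\qquad v'=d\cdot v,\qquad y_i=\epsilon^{\delta}e^{v'}.
\]
Here $\delta=1$ for odd $d$ and $\delta=2$ for even $d$. For the power nodes of the stratum, add $\epsilon=0$ if the node is in $J$, and $\epsilon^2=1$ otherwise. Write each inequality $q_i>0$ as $q_i=e^{v_i}$. Finally impose $f=0$ and $z\Delta=1$, where $\Delta$ is the sum of the squares of the $c\times c$ minors of $(D_kf_i)$. By \eqref{eq:D}, the last equation expresses the rank condition.

There are $O(w)$ unknowns and the degrees are $2^{O(w)}$, so (K) gives the bound.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $C$ be a leaf of a stratum of codimension $c$ and weight at most $w$. Extend its program to a program on $X$ of length at most $w$. Let $g$ be a polynomial of degree at most $2^w$ in the nodes, not identically zero on $C$. Then $C\cap\{g=0\}$ is covered by the leaves of at most $2^{O(w^2)}$ strata of codimension $c+1$ and weight $O(w^2)$. If $c=n$, no strata are needed.
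\end{lemma}

\begin{proof}
If $c=n$, then $C$ is a point and $C\cap\{g=0\}$ is empty. Let $c<n$ and fix $x\in C$ with $g(x)=0$. We construct a stratum with a leaf through $x$, and then count the possible outcomes.

Suppose that some power node vanishes at $x$ but not on all of $C$, and take the first such node. It does not belong to the original program, because $C\subseteq X_J$. Delete it and all later nodes, and replace $g$ by its argument. Whether or not this step is needed, we now have $g(x)=0$ and $g|_C\not\equiv0$, and every power node that vanishes at $x$ vanishes on $C$. Let $J'$ be the set of these nodes. Then
\begin{equation}\label{eq:pattern}
x\in C\cap\{\Pi_{J'}\ne0\}\subseteq X_{J'}.
\end{equation}
Let $D_k$ be the fields \eqref{eq:D} for the present program and $J'$.

Permute the coordinates so that $\partial f/\partial(x_1,\ldots,x_c)$ is invertible at $x$. For $c<k\le n$, define a polynomial vector field $\xi_k$ by its action on polynomials $\varphi$:
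\[
\xi_k\varphi=\det\begin{pmatrix}D_1f&\cdots&D_cf&D_kf\\ D_1\varphi&\cdots&D_c\varphi&D_k\varphi\end{pmatrix}.
\]
These fields have degree $2^{O(w)}$. By \eqref{eq:D}, \eqref{eq:pattern} and Cramer's rule, they form a basis of the tangent space of $y(C)$ at each of its points near $y(x)$.

Since $C$ is connected, $g|_C$ has a finite order $\mu\ge1$ at $x$. Put $\xi=\sum_k\alpha_k\xi_k$ with constants $\alpha_k$. Then $\xi^jg$ vanishes at $y(x)$ for $j<\mu$, and $(\xi^\mu g)(y(x))$ is a nonzero form of degree $\mu$ in $\alpha$. Choose $\alpha\in\{0,\ldots,\mu\}^{n-c}$ at which this form is nonzero. Then $g$ has order exactly $\mu$ along the trajectory of $\xi$, and (G) gives $\mu\le2^{O(w^2)}$.

Take the stratum given by the present program, $J'$ and $(f,\xi^{\mu-1}g)$, and let $V'$ be its manifold. Its weight is $O(w^2)$. The function $\xi^{\mu-1}g$ vanishes at $x$ and has a nonzero derivative there along $C$, so $x\in V'$. Also $V'\subseteq V$, because $\Pi_J$ divides $\Pi_{J'}$. The component of $V'$ through $x$ therefore lies in $C$. By \eqref{eq:pattern} it is a leaf.

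This stratum is determined by the place where the program was cut, the set $J'$, the permutation, $\mu$ and $\alpha$. There are at most $2^{O(w^2)}$ possibilities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume that the system is accessible from some state. By Lemma \ref{lem:generic}, fixing the inputs in a suitable minor of $M_n$ gives a function $h\not\equiv0$ on $X$ such that
\begin{equation}\label{eq:h}
h(x)\ne0\quad\Longrightarrow\quad r(x)\le n.
\end{equation}
To compute $h$, compose $n$ copies of the program of $\Phi$ and differentiate node by node with respect to $n$ scalar inputs. So $h$ is a node of a program on $X$ of length $O(s)$.

\emph{Step 1: the strata.} For $1\le c\le n+1$ we define an integer $L_c$ and a finite family $\G_c$ of strata of codimension $c$. Let $b_c$ be the total number of leaves of $\G_c$. The connected set $X$ is the only leaf of the trivial stratum of codimension zero. Applying Lemma \ref{lem:cut} to $X$ and $h$ gives a family $\G_1$ whose leaves cover $\{h=0\}$. Put $L_1=1$.

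Suppose that $\G_c$ and $L_c$ are given. For the tuple $f$ of a stratum in $\G_c$ and for $1\le p\le L_c$, define on $X\times U^p$
\[
G_{f,p}(x,\bv)=\big|f(\Phi^p(x,\bv))\big|^2+\sum_{t=0}^{p-1}h\big(\Phi^t(x,v_0,\ldots,v_{t-1})\big)^2.
\]
Consider each triple $(C,f,p)$ such that $C$ is a leaf of some stratum in $\G_c$ and $G_{f,p}\not\equiv0$ on $C\times U^p$. Choose one $\bv$ with $G_{f,p}(\cdot,\bv)\not\equiv0$ on $C$, and apply Lemma \ref{lem:cut} to $C$ and this function. Let $\G_{c+1}$ consist of all the resulting strata, and put
\[
L_{c+1}=(b_c+1)L_c.
\]
The family $\G_{n+1}$ is empty.

\emph{Step 2: their size.} We find numbers $w_c\ge s$ such that $\G_c$ has at most $2^{w_c}$ strata, each of weight at most $w_c$. We can take $w_1=O(s^2)$. Given $w_c$, Lemma \ref{lem:count} yields $b_c\le2^{O(w_c^2)}$. The function $G_{f,p}(\cdot,\bv)$ is a polynomial of degree at most $2^{w_c+1}$ in the nodes of a program of length $O(w_cL_c)$ that extends the program of $C$. This program is defined on all of $X$, since $\Phi$ maps into $X$. So we may take
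\[
w_{c+1}=O(w_c^2L_c^2),\qquad\text{and we have}\qquad L_{c+1}\le2^{O(w_c^2)}L_c.
\]
In particular $w_2=O(s^4)$, both $L_2$ and $w_3$ are at most $2^{O(s^4)}$, and $L_3\le2^{O(s^8)}$. For $c\ge3$, induction gives
\[
w_c\le\exp_{\lfloor(c-1)/2\rfloor}(O(s^8)),\qquad L_c\le\exp_{\lfloor c/2\rfloor}(O(s^8)).
\]
Thus, for every $n\ge1$,
\begin{equation}\label{eq:L}
L_{n+1}\le\exp_{\lceil n/2\rceil}(O(s^8)).
\end{equation}

\emph{Step 3: a generic trajectory.} Let $r(x_0)<\infty$. Then $h$ does not vanish on all the sets $\A_j(x_0)$. Let $N$ be the first time at which $h\not\equiv0$ on $\A_N(x_0)$. By \eqref{eq:h}, $r(x_0)\le N+n$.

On the connected set $U^N$, finitely many nonzero analytic functions are simultaneously nonzero somewhere. So we can choose a trajectory $x_0,\ldots,x_N$ with the following property. If $g$ is $h$ or one of the equations of a stratum in some $\G_c$, then for every $j\le N$
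\begin{equation}\label{eq:gen}
g(x_j)=0\quad\Longrightarrow\quad g\equiv0\text{ on }\A_j(x_0).
\end{equation}
In particular $h(x_N)\ne0$.

Call $j<N$ a \emph{$c$-time} if $x_j$ lies on a leaf of $\G_c$. We claim that any $L_c$ consecutive integers in $[0,N-1]$ include a $c$-time. Since there are no $(n+1)$-times, the claim gives $N<L_{n+1}$. The theorem then follows from \eqref{eq:L}.

\emph{Step 4: proof of the claim.} Every $j<N$ is a $1$-time. Assume the claim for $c$, and suppose that some $L_{c+1}$ consecutive integers in $[0,N-1]$ include no $(c+1)$-time. They include $b_c+1$ successive $c$-times $j_0<\cdots<j_{b_c}$, with gaps at most $L_c$. Choose leaves $C_i$ of $\G_c$ with $x_{j_i}\in C_i$.

Let $\tau(C)$ be the least $t$ such that $h\circ\Phi^t\not\equiv0$ on $C\times U^t$. Since $h(x_N)\ne0$, each $\tau(C_i)$ is finite. We show that $\tau(C_i)>\tau(C_{i+1})$. Then the $b_c+1$ leaves are distinct, which is a contradiction.

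Put $p=j_{i+1}-j_i$, and let $f$ be the tuple of the stratum of $C_{i+1}$. By \eqref{eq:gen}, $f$ vanishes on $\A_{j_{i+1}}(x_0)$. Also, $h$ vanishes on $\A_t(x_0)$ for all $t<N$. Hence $G_{f,p}(x_{j_i},\bv)=0$ for every $\bv\in U^p$. If $G_{f,p}$ were not identically zero on $C_i\times U^p$, Step 1 would make $j_i$ a $(c+1)$-time. So it vanishes identically there.

It follows that $\tau(C_i)\ge p$, and that $\Phi^p$ maps $C_i\times U^p$ into $\{f=0\}$. The image contains $x_{j_{i+1}}$, and near this point $\{f=0\}$ coincides with $C_{i+1}$. Thus $\Phi^p$ maps a nonempty open subset of the connected analytic manifold $C_i\times U^p$ into $C_{i+1}$. By the identity theorem, every analytic function on $X$ that vanishes on $C_{i+1}$ vanishes on $\Phi^p(C_i\times U^p)$. Apply this to $h(\Phi^t(\cdot,\bv))$ for all $t<\tau(C_{i+1})$ and $\bv\in U^t$. We obtain $\tau(C_i)\ge p+\tau(C_{i+1})$, as required.
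\end{proof}

\begin{example}
A polynomial system on $\R^n\times\R^m$ with at most $q\ge1$ monomials in total has size at most $5q(n+m)$. Hence
\[
r^*\le\exp_{\lceil n/2\rceil}\big(O(q^8(n+m)^8)\big)
\]
for all degrees and all coefficients. A recurrent network $x\nx=W_1\tanh(W_2x+W_3u+b)$ with $q$ neurons has size $O(q(n+m))$. It satisfies a bound of the same form for all values of its weights.
\end{example}

\subsection{Sharpness of the tower height}

\begin{theorem}\label{th:lower}
For all $n\ge1$ and $k\ge2$ there is an $n$-dimensional elementary system with $U=\R$ and of size $O(k)$ such that $r^*\ge\exp_{\lceil n/2\rceil}(k)$.
\end{theorem}

\begin{proof}
We use the classical fact that Chebyshev iteration produces many real zeros with few operations \cite{BC}. Define polynomials in $\lambda$ by $\omega_0=1$ and $\omega_{j+1}=4\omega_j(1-\lambda\omega_j)$. Then $\omega_j(0)=4^j$, and $\lambda\omega_j(\lambda)=\sin^2(2^j\theta)$ when $\lambda=\sin^2\theta$. So for $Q=2^j$ and $b\in\Z$,
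\begin{equation}\label{eq:delta}
Q^{-2}\omega_j\big(\sin^2(\pi b/Q)\big)=\begin{cases}1&\text{if }Q\mid b,\\0&\text{otherwise.}\end{cases}
\end{equation}

A \emph{clock of period $T$} on a connected open set $X$ consists of an analytic map $F:X\to X$ with $\det dF\not\equiv0$, an analytic function $\sigma$, and a point $x_0$. We require that $\sigma(F^t(x_0))$ is $1$ if $T\mid t+1$, and $0$ otherwise.

\emph{Step 1: a clock on the line.} Put $Q=2^k$, $\beta=\pi/(2Q)$ and $\eta=\tan(\pi/Q)$. Write $x=\tan(\theta+\beta)$. Then
\[
\lambda=\sin^2\theta=\frac{(x\cos\beta-\sin\beta)^2}{1+x^2}.
\]
Define
\[
F(x)=\frac{(x+\eta)(1-\eta x)}{(1-\eta x)^2+\lambda\omega_k(\lambda)},\qquad \sigma(x)=Q^{-2}\omega_k(\lambda).
\]
The term $\lambda\omega_k(\lambda)=\sin^2Q\theta$ is nonnegative and equals $1$ at $x=1/\eta$. So the denominator is positive on $\R$. For $\theta\in(\pi/Q)\Z$, the point $x$ is finite and this term vanishes, so $F$ increases $\theta$ by $\pi/Q$ modulo $\pi$. Starting at $\theta=\pi/Q$ gives a clock of period $2^k$, by \eqref{eq:delta}. Its program has length $O(k)$.

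\emph{Step 2: two more dimensions give one more exponential.} Given a clock of period $T\ge4$, put $Q=2^{T-1}$ and $\eta=\tan(\pi/Q)$. Add a state $z=e^\omega\zeta\in\mathbb C\setminus\{0\}$, where $\omega\in\R$ and $|\zeta|=1$. With $\lambda=(1-\operatorname{Re}\zeta)/2$, let
\[
\omega\nx=\sigma+4(1-\sigma)\,\omega(1-\lambda\omega),\qquad
\zeta\nx=\zeta\,\frac{1+\mathrm i\eta\sigma}{1-\mathrm i\eta\sigma}.
\]
Start at $\omega=1$ and $\zeta=e^{2\pi\mathrm i/Q}$. At time $(b-1)T+j$, with $b\ge1$ and $0\le j<T$, induction gives $\zeta=e^{2\pi\mathrm ib/Q}$ and $\omega=\omega_j(\sin^2(\pi b/Q))$. By \eqref{eq:delta}, the function $\sigma\omega/Q^2$ is a clock signal of period $TQ\ge2^T$.

The new map is block triangular in $(x,\zeta,\omega)$. It rotates $\zeta$, and $\partial\omega\nx/\partial\omega=4(1-\sigma)(1-2\lambda\omega)\not\equiv0$. So its Jacobian is not identically zero. Since $\omega=\frac12\log|z|^2$ and $\zeta=ze^{-\omega}$, the construction adds $O(1)$ nodes in the real coordinates of $z$.

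Repeat this step $\lceil n/2\rceil-1$ times. If $n$ is even, add one real coordinate that stays constant. We obtain a clock of period $T\ge\exp_{\lceil n/2\rceil}(k)$ on a set $X\subseteq\R^n$ that is a product of lines and punctured planes. This set is connected and is given by the inequalities $|z|^2>0$.

\emph{Step 3: the input.} Regard $X$ as a group, with addition on the lines and multiplication on the punctured planes. Let $E:\R^n\to X$ be the identity on each line, and $(a,b)\mapsto e^a(1+\mathrm ib)$ on each plane. It is a local diffeomorphism, and $E(0)$ is the neutral element. Put
\[
\Phi(x,u)=F(x)\cdot E\big(\gamma(\sigma(x)u)\big),
\]
where $\gamma:\R\to\R^n$ is a polynomial curve of degree at most $2n$ with $\gamma(0)=0$. This is an elementary system of size $O(k)$. For $t<T$, the set $\A_t(x_0)$ is the single point $F^t(x_0)$. Hence $r(x_0)\ge T$.

It remains to choose $\gamma$ so that $r(x_0)$ is finite. Let $p_0=F^{T-1}(x_0)$, so that $\sigma(p_0)=1$. Choose $c_1,\ldots,c_n\in\R^n$ successively so that the points $p_j=F(p_{j-1})\cdot E(c_j)$ avoid the nowhere dense zero set of $\sigma\det dF$. By the chain rule, each matrix $K_j=\partial p_n/\partial c_j$ is invertible. Hermite interpolation gives $\gamma$ with
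\[
\gamma(0)=0,\qquad\gamma(j)=c_j,\qquad\gamma'(j)=K_j^{-1}e_j\qquad(1\le j\le n),
\]
where $e_j$ is the $j$th basis vector. Substitute $\gamma(v_j)$ for $c_j$. The map $(v_1,\ldots,v_n)\mapsto p_n$ then has the identity as its Jacobian at $(1,\ldots,n)$. All nearby values of $v$ are realized by the inputs $v_j/\sigma(p_{j-1})$. Hence $r(p_0)\le n$, and $T\le r(x_0)<\infty$.
\end{proof}

After enlarging $a_n$, Theorems \ref{th:upper} and \ref{th:lower} give \eqref{eq:main}.

\begin{remark}
If $U$ may have two components and $n$ varies, then no primitive recursive function of the size bounds $r^*$. Take a polynomial automaton with two transition maps $F_\pm$, output $h$ and initial state $x_0$. Put
\[
\Phi(x,u)=F_{\operatorname{sgn}u_1}(x)+h(x)u,\qquad U=\{u\in\R^n:u_1\ne0\}.
\]
The sign is computed by a program as $u_1\exp(-\frac12\log u_1^2)$. If the shortest word with nonzero output has length $N$, then $r(x_0)=N+1$. A primitive recursive bound would therefore give a primitive recursive test of whether the output is always zero. That problem is Ackermann-hard \cite{BDSW}.
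\end{remark}

\section{Conclusion}

Finiteness of the accessibility test does not require a Noetherian ring or a compact state set. It holds for all analytic systems definable in an o-minimal structure, uniformly in definable families. When disconnected state sets are allowed, it characterizes the expansions of the real field with o-minimal open core. For elementary systems, whose state and input sets are connected, the longest test in dimension $n$ is a tower of height $\lceil n/2\rceil$ over a polynomially bounded function of the size.

These results bound the number of steps. They do not provide a procedure for deciding the resulting transcendental identities. We have not determined for which expansions finiteness holds when $X$ and $U$ are required to be connected. Also, for $n\ge3$ the systems of Theorem \ref{th:lower} use exponentials and logarithms, so we make no claim of sharpness within the polynomial class.

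\end{document}
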